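# Generalized Block-Diagonal Structure Stability: A Sharp Spectral Error Bound on the Transportation Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative transfer in multi-task learning can be limited by making the matrix that assigns $k$ latent tasks to $T$ output tasks block diagonal. Yang et al. [2019] showed that an assignment matrix with uniform marginals has at least $K$ blocks exactly when its $K$ smallest Laplacian eigenvalues vanish. We prove the sharp quantitative form of this theorem. The $\ell_1$ distance to the $K$-block matrices *with the same marginals* is at most a constant times the sum of these eigenvalues. We determine the best constant up to an absolute factor for all $k$, $T$ and $K$ for which such matrices exist, with no eigengap assumption. The constant depends on $\gcd(k,T)$ and on the logarithm of a Bézout coefficient of $k$ and $T$. It is also the threshold at which the spectral regularizer becomes an exact penalty. When no $K$-block matrix exists, we bound the regularizer away from zero.

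## 1 Introduction

Multi-task learning gains from sharing information between related tasks and can lose from sharing it between unrelated ones. Generalized Block-Diagonal Structure Pursuit (GBDSP) [Yang et al., 2019] addresses this by grouping latent and output tasks together. Its assignment matrix lies in a transportation polytope and is penalized by the sum of the $K$ smallest eigenvalues of a bipartite Laplacian.

The method rests on Theorem 1 of that paper, which equates the number of blocks with the nullity of the Laplacian. This says nothing when the penalty is small but positive. Their Theorem 5 treats that case, but it needs a ground-truth matrix and an eigengap, and it leaves an additive error (see also Appendix C). Later work gives a recovery guarantee for a related model without marginal constraints [Yang et al., 2020] and a characterization by the normalized Laplacian [Carmichael, 2020].

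Two lines of research connect small eigenvalues with approximate decomposability. The first concerns stochastic matrices. Fiedler [1972, 1973] bounded the minimum cut of an $n$-vertex graph by $O(n^2)$ times its second Laplacian eigenvalue, which handles two blocks in a square matrix. Hartfiel and Meyer [1998] showed that a subdominant eigenvalue close enough to $1$ forces near uncoupling. The second line consists of the higher-order Cheeger inequalities [Louis et al., 2012, Lee et al., 2014]. Their sharp form gives $K$ disjoint sets of conductance $O(\sqrt{\lambda_K\log K})$, where $\lambda_K$ is the $K$-th normalized eigenvalue. It is due to Li [2026], who reports an independent proof by Lau. Linear error bounds for rank constraints are known on some other feasible sets [Bi and Pan, 2016].

These results do not give the distance to a block-diagonal matrix in a rectangular transportation polytope. There, the number of rows in each block must be a multiple of $k/\gcd(k,T)$, an effect familiar from extremal doubly stochastic arrays [Loukaki, 2022, Etkind and Lev, 2022]. A sparse cut of the wrong size may be far from every feasible decomposition.

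We prove a global linear error bound inside the polytope and show that its constant is optimal up to an absolute factor. If $k$ divides $T$, the size constraint disappears and the bound concerns ordinary $K$-way cuts. Most of the work is for the remaining shapes, where the answer depends on the arithmetic of $k$ and $T$. As a consequence, a finite penalty weight makes the assignment matrix of every global minimizer of GBDSP exactly block diagonal.

## 2 Generalized Block-Diagonal Structure Stability

**Notations.** Let $2\le k\le T$ and put
$$g=\gcd(k,T),\qquad p=k/g,\qquad q=T/g .$$
Let $u$ be the least nonnegative integer with $uq\equiv\pm1 \pmod p$. Thus $u=0$ if $p=1$, and $1\le u\le p/2$ otherwise. The distance from $i$ to $p\mathbb Z$ is $|i|_p$. Eigenvalues are listed in *increasing* order. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_1$ is entrywise. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only absolute constants.

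### 2.1 Problem Formulation

Let $\Pi$ be the set of nonnegative $k\times T$ matrices with row sums $1/k$ and column sums $1/T$. We write $S$ for the assignment matrix that Yang et al. call $S^\ddagger$. Its bipartite Laplacian and its regularizer are
$$\Delta(S)=\begin{bmatrix} I/k&-S\\-S^\top& I/T\end{bmatrix},\qquad \Omega_K(S)=\sum_{i=1}^K\lambda_i(\Delta(S)).$$
The number of blocks $\chi_S$ is the number of connected components of the bipartite graph of $S$. Put $\mathcal B_K=\{S\in\Pi:\chi_S\ge K\}$, and let $\operatorname{dist}$ denote $\ell_1$ distance. By Theorem 1 of Yang et al., $\mathcal B_K$ is the zero set of $\Omega_K$.

**Definition 1** (Stability constant). *If $\mathcal B_K\ne\emptyset$, let $\kappa=\kappa(k,T,K)\in[0,\infty]$ be the least constant such that*
$$\operatorname{dist}(S,\mathcal B_K)\le\kappa\,\Omega_K(S)\qquad\text{for all }S\in\Pi .$$

### 2.2 Reduction to the Latent Tasks

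Put $X=gpq\,S$, which has row sums $q$ and column sums $p$. On $V=\{1,\dots,k\}$ consider the weights $W=XX^\top/p$, whose row sums are $q$. Let $\mathcal L=qI-W$ have eigenvalues $\mu_i$. For scalar or vector functions $f$ on $V$ and sets $A\subseteq V$, define
$$\mathcal E(f)=\sum_{x<y}W_{xy}\|f_x-f_y\|^2,\qquad c(A)=\mathcal E(\mathbf 1_A),\qquad \Phi_K=\sum_{i=1}^K\mu_i .$$
A partition of $V$ is *admissible* if the size of each part is a positive multiple of $p$. For $K\le g$, let $D_K$ be the minimum of $\sum_a c(A_a)$ over admissible partitions into $K$ parts.

**Proposition 1.**

*(a) $c(A)\ge\frac12\big||A|q\big|_p$. Adding or removing one vertex changes $c(A)$ by at most $q$.*

*(b) $gq^2\,\Omega_K(S)\le\Phi_K\le2gq^2\,\Omega_K(S)$ for $K\le k$.*

*(c) $\mathcal B_K\neq\emptyset$ if and only if $K\le g$. In that case $D_K\le gpq\operatorname{dist}(S,\mathcal B_K)\le2D_K$.*

See Appendix A.1. It follows that
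$$\kappa\asymp\frac qp\,\sup_{S\notin\mathcal B_K}\frac{D_K}{\Phi_K}.\tag{1}$$
By (a), a set of infeasible size has a positive cut. Two sums measure the combined resistance of such cuts:
$$\Lambda=\sum_{i=1}^{p-1}\frac{|i|_p}{|iq|_p},\qquad \varrho=\sum_{p/4\le i\le 3p/4}\frac1{|iq|_p}.$$

**Proposition 2.** *$\Lambda\lesssim p\log(1+u)$ and $\varrho\ge\frac14\log(1+u)$.*

See Appendix A.2.

### 2.3 Theoretical Analysis

Our main result determines the stability constant.

**Theorem 1** (Sharp error bound). *Let $2\le K\le g$ and $h=g-K+2$. Then*
$$\kappa(k,T,K)\asymp hpq\,\big(h+q\log(1+u)\big).$$

The upper bound is proved in Appendix B.1 and the lower bound in Section 3. The next theorem covers the values of $K$ for which the desired structure does not exist.

**Theorem 2.** *Let $g<K\le k$. Then*
$$\min_{S\in\Pi}\Omega_K(S)\gtrsim\frac{K-g}{kq^2\log(1+u)} .$$
*If $K\le2g$, the two sides are of the same order.*

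See Appendix B.2 and Section 3.1. Small changes in the number of tasks can change the answer substantially. For $K=2$ and $k\equiv2\pmod 4$, $k\ge6$, the theorems give:

| $T$ | Result |
|---|---|
| $k$ | $\kappa\asymp k^2$ (Fiedler's order) |
| $k+1$ | $\mathcal B_2=\emptyset$ and $\min\Omega_2\asymp k^{-3}$ |
| $k+2$ | $\kappa\asymp k^3$ |
| $k+4$ | $\kappa\asymp k^3\log k$ |

We now return to the learning problem. After its auxiliary spectral variable is minimized out, the GBDSP objective is
$$\widetilde{\mathcal J}(L\tilde S)+\frac{\alpha_1}2\|L\|_F^2+\frac{\alpha_2}2\|\tilde S-TS\|_F^2+\alpha_3\Omega_K(S),\qquad S\in\Pi.\tag{Obj}$$
Here $L$ is the latent basis, $\tilde S$ is the free coefficient matrix, $\widetilde{\mathcal J}\ge0$ is the empirical risk, and the weights $\alpha_i$ are positive.

**Theorem 3** (Exact penalty and recovery). *Let $2\le K\le g$.*

*(a) If $F$ is $1$-Lipschitz on $(\Pi,\|\cdot\|_1)$ and $\alpha>\kappa$, every minimizer of $F+\alpha\Omega_K$ lies in $\mathcal B_K$. For every $\alpha<\kappa$ this fails for some such $F$.*

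*(b) If $\alpha_3>\kappa T\big((2\alpha_2\widetilde{\mathcal J}(0))^{1/2}+\alpha_2/2\big)$, every global minimizer of (Obj) has $S\in\mathcal B_K$.*

*(c) Let $S^\star\in\Pi$ have exactly $K$ blocks, and let $\gamma$ be the least total weight of entries whose deletion disconnects one of them. If $S\in\Pi$ and $\|S-S^\star\|_1<\gamma/2$, the mass of $S$ outside these blocks is at most $\kappa\,\Omega_K(S)/2$.*

See Appendix B.3. Part (c) is a recovery bound with no additive error.

## 3 Worst-Case Study

### 3.1 The Staircase Matrix

For $h\ge1$ put $n=hp$. Let $X^0$ be the $n\times hq$ matrix whose $(i,j)$ entry is the length of $[(i-1)q,iq]\cap[(j-1)p,jp]$. Its row sums are $q$ and its column sums are $p$. Since $p\le q$, only consecutive rows share a column, and $W_{i,i+1}\le|iq|_p$.

Suppose $p\ge2$. Put
$$i_0=\lfloor h/2\rfloor p+\lceil p/4\rceil,\qquad i_1=\lfloor h/2\rfloor p+\lfloor3p/4\rfloor .$$
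The sets $V_-=\{1,\dots,i_0\}$ and $V_+=\{i_1+1,\dots,n\}$ each have at least $n/8$ elements. Let $f$ be constant on each of them, with $f_{i+1}-f_i=1/|iq|_p$ for $i_0\le i\le i_1$, and with mean zero. Then $\mathcal E(f)\le\varrho$. Its values on $V_-$ and $V_+$ differ by $\varrho$, so $\|f\|^2\ge n\varrho^2/16$. Hence
$$\mu_2\le\frac{16}{hp\varrho}.\tag{2}$$

The direct sum of $g$ staircases with $h=1$ therefore has $\Phi_K\le16(K-g)/(p\varrho)$ for $g<K\le2g$. By Propositions 1(b) and 2, this proves the last assertion of Theorem 2.

### 3.2 Two Extremal Families

Now let $h=g-K+2$. We take $X$ to be the direct sum of an $n\times hq$ matrix $X'$ and $K-2$ all-ones $p\times q$ blocks. Then $\Phi_K\le\mu_2(X')$. Within an all-ones block, every weight $W_{xy}$ equals $q/p$.

**A cycle.** Let $X'$ be the average of $X^0$ and its cyclic shift by one row. A row of $X^0$ has at most $3q/p$ nonzero entries, so its squared norm is at least $pq/3$. Consecutive rows of $X'$ thus have weight at least $q/12$. A partition into $K$ parts must split one of the $K-1$ summands, so $D_K\gtrsim q$.

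Rows at cyclic distance greater than $2$ have weight zero. The test function $i\mapsto(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ then gives $\mu_2(X')\lesssim q/n^2$. By (1), $\kappa\gtrsim h^2pq$.

**Two cliques joined by a staircase.** Let $p\ge2$. Obtain $X'$ from $X^0$ by replacing the rows in $V_-$ by their average, and likewise for $V_+$. For the function $f$ above, this preserves $\mathcal E(f)=q\|f\|^2-\|X'^\top f\|^2/p$, so (2) still holds.

Call $V_-$, $V_+$ and the row sets of the all-ones blocks *cliques*. There are $K$ of them. A clique of size $s$ has identical rows supported on at most $2sq/p$ columns, so its weights are at least $q/(2s)$.

Suppose an admissible $K$-partition has $\sum_ac(A_a)<pq/8$. For each clique, choose as its *home* a part containing the largest number of its vertices, and call its other vertices *strays*. A clique with $\sigma$ strays contributes at least $s\sigma\cdot q/(2s)$ to the sum. So there are fewer than $p/4$ strays in total.

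At most $p/2$ vertices lie outside the cliques, and every part has at least $p$ vertices. Each part is therefore home to a clique, and hence to exactly one. The size of the home of $V_-$ then lies strictly between $i_0-p/4$ and $i_1+p/4$. This range contains no multiple of $p$, a contradiction.

Thus $D_K\ge pq/8$. By (1), (2) and Proposition 2, $\kappa\gtrsim hpq^2\log(1+u)$. The two families together prove the lower bound in Theorem 1.

## 4 Conclusion

The spectral regularizer controls the distance to feasible block-diagonal matrices linearly, and Theorem 1 gives the order of the best constant in every feasible case. We have not optimized the absolute constants, and Theorem 2 is shown to be sharp only for $K\le2g$. Theorem 3(b) concerns global minimizers, which alternating minimization need not find.

# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

**(a)** Put $s_j=\sum_{x\in A}X_{xj}\in[0,p]$. Then
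$$c(A)=\sum_j\frac{s_j(p-s_j)}p\ge\frac12\sum_j|s_j|_p\ge\frac12\big||A|q\big|_p .$$
The second assertion holds because $W$ has row sums $q$.

**(b)** The singular value decomposition of $X$ splits $gpq\,\Delta(S)$ into $T-k$ scalar blocks $p$ and $k$ blocks $\begin{bmatrix}q&-\sigma\\-\sigma&p\end{bmatrix}$. Each of the latter has one eigenvalue $\lambda\in[0,p]$ and one that is at least $q$. The smaller one satisfies $\lambda(p+q-\lambda)=p\mu$, where $\mu=q-\sigma^2/p$ is the corresponding eigenvalue of $\mathcal L$. This correspondence is increasing and gives $q\lambda/p\le\mu\le2q\lambda/p$. Sum over the first $K$ eigenvalues.

**(c)** A block with $i$ rows and $j$ columns satisfies $iq=jp$, so $p$ divides $i$. Hence $\chi_S\le g$.

Now let $K\le g$. For an admissible partition $(A_a)$, put $s_{aj}=\sum_{x\in A_a}X_{xj}$. Then
$$\sum_ac(A_a)=\sum_{a,j}\frac{s_{aj}}p(p-s_{aj})=\sum_j\Big(p-\frac1p\sum_as_{aj}^2\Big).\tag{3}$$
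Assigning each column $j$ to a part $a(j)$ leaves off-block mass $m=\sum_j(p-s_{a(j)j})$. The last expression in (3) is at most $2m$. A matrix supported on these blocks, with the same total mass as $X$, is at distance at least $2m$ from $X$. Every member of $gpq\,\mathcal B_K$ has this form after its surplus blocks are merged. This proves the lower bound.

Conversely, $(s_{aj}/p)$ is a fractional assignment of columns in which part $a$ receives the integer load $|A_a|q/p$. Transportation polytopes with integer marginals have integer vertices. So, by the middle expression in (3), some integral assignment with these loads has $m\le\sum_ac(A_a)$.

Delete the off-block entries. Within each block the row deficits and column deficits have equal totals, so a nonnegative matrix of rank at most one restores the marginals. The result lies in $gpq\,\mathcal B_K$, at distance $2m$ from $X$. ∎

### A.2 Proof of Proposition 2

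For $p=1$ all quantities vanish. For $p\ge2$, substitute $i\equiv mu\pmod p$ with $1\le m<p$, so that $|iq|_p=|m|_p$. Then
$$\Lambda\le2\sum_{1\le m\le p/2}\min\Big(u,\frac p{2m}\Big)\le2\int_0^{p/2}\min\Big(u,\frac p{2x}\Big)dx=p(1+\log u).$$

For $1\le j\le u$, the intervals $[(j-\frac34)p/u,\,(j-\frac14)p/u]$ are disjoint and lie in $(0,p)$. Each has length $p/(2u)\ge1$, so it contains at least $p/(4u)$ integers $m$. These satisfy $(mu\bmod p)\in[p/4,3p/4]$ and $|m|_p\le jp/u$. Hence $\varrho\ge\sum_{j\le u}1/(4j)\ge\frac14\log(1+u)$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

By (1), Proposition 2 and Section 3, it remains to prove
$$D_K\lesssim hp\,(hp+q\Lambda)\,\Phi_K.\tag{4}$$
Lemmas 1 and 2 control sets of fewer than $p$ vertices. Lemma 3 rounds disjointly supported functions to an admissible partition. Lemma 4 supplies such functions from clusters of about $p$ vertices, and Lemma 5 supplies the remaining ones.

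Several tools are borrowed. Lemma 1 is a discrete form of the level-set argument of Talenti [1976]. Bounding resistance through isoperimetry, as in Lemma 3, goes back at least to Benjamini and Kozma [2005]. Localization by Lipschitz functions of a spectral embedding follows Lee et al. [2014]. Lemma 5 uses volume sampling [Deshpande et al., 2006], and its first inequality is known [Avron and Boutsidis, 2013].

**Lemma 1.** *Let $p\ge2$, $0<\beta<1$ and $|A|\le(1-\beta)p$.*

*(a) If $\mathcal Lf\le\gamma$ on $A$ with $\gamma\ge0$, and $f\le z$ outside $A$, then $\max f\le z+2\gamma\Lambda/\beta$.*

*(b) If $f$ is supported in $A$, then $\beta\|f\|^2\le2\Lambda\,\mathcal E(f)$.*

*Proof.* By Proposition 1(a), every nonempty subset of $A$ has a positive cut. So the principal submatrix $\mathcal L_A$ is positive definite, and its inverse is entrywise nonnegative by the Neumann series.

Let $w=\mathcal L_A^{-1}\mathbf 1$, extended by zero. List its values on $A$ as $w_1\ge w_2\ge\cdots$, put $w_{|A|+1}=0$, and let $A_i$ consist of the first $i$ vertices. Summing $\mathcal Lw=1$ over $A_i$ gives
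$$i\ge c(A_i)(w_i-w_{i+1}).$$
Since $|i|_p\ge\beta i$ for $i\le|A|$, we get $\max w\le\sum_{i\le|A|}2i/|iq|_p\le2\Lambda/\beta$.

In (a) we have $\mathcal L_A(f-z)|_A\le\gamma\mathbf 1$, so $f-z\le\gamma w$ on $A$. For (b), the operator norm of $\mathcal L_A^{-1}$ is at most its largest row sum, which is $\max w$. ∎

**Lemma 2.** *Let $p\ge2$ and $P=(I+16\Lambda\mathcal L)^{-1}$, a symmetric stochastic matrix.*

*(a) $\sum_{x,y}P_{xy}\|f_x-f_y\|^2\le32\Lambda\,\mathcal E(f)$.*

*(b) If $|B|<p/8$, then $\sum_{y\in B}P_{xy}\le1/2$ for all $x$.*

*Proof.* For scalar $f$, the sum in (a) equals $2\langle f,(I-P)f\rangle$, and $I-P\preceq16\Lambda\mathcal L$. For vector $f$, sum over coordinates.

For (b), put $f=P\mathbf 1_B\ge0$. Its entries sum to $|B|$, so $A=\{f>1/4\}$ has at most $p/2$ elements. Also $\mathcal Lf=(\mathbf 1_B-f)/(16\Lambda)\le1/(16\Lambda)$. Lemma 1(a) with $\beta=1/2$ gives $f\le1/2$. ∎

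**Lemma 3** (Rounding). *Let $0\le r\le K\le g$. Let $\psi_1,\dots,\psi_r:V\to[0,1]$ have disjoint supports of size at most $n$, and let each equal $1$ on at least $p/8$ vertices. Then*
$$D_K\lesssim(n+q\Lambda)\sum_a\mathcal E(\psi_a)+pq(K-r).$$

*Proof.* An admissible partition with fewer than $g$ parts has a part of size at least $2p$. Splitting $p$ vertices off that part adds at most $2pq$ to the total cut. This settles $r\le1$. For $r\ge2$, it reduces the claim to constructing an admissible partition with $r$ parts.

Let $d(i)$ be the distance from $i$ to $\{p,2p,\dots\}$, and put $\operatorname{cost}(B)=c(B)+q\,d(|B|)$. Note that $d(i)\le7|i|_p$ when $i\ge p/8$.

*One function.* Fix $\psi=\psi_a$. It vanishes somewhere because $r\ge2$. Order $V$ by decreasing $\psi$. Let $A_i$ be the first $i$ vertices and $\gamma_i$ the gap between the $i$-th and $(i+1)$-th values. We use only the indices with $|\{\psi=1\}|\le i\le|\operatorname{supp}\psi|$. Then
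$$\sum_i\gamma_i=1,\qquad\sum_ic(A_i)\gamma_i^2\le\mathcal E(\psi).$$
Let $B_a$ have least cost $\tau$ among the sets $A_i$ and $A_j\setminus A_i$ with $i<j$. We claim that
$$\tau\le(2n+28q\Lambda)\,\mathcal E(\psi).\tag{5}$$

Assume $\tau>0$, and call $i$ *cheap* if $c(A_i)<\tau/2$. A cheap index has $7q|i|_p\ge q\,d(i)>\tau/2$. In particular $p\nmid i$, and Proposition 1(a) gives
$$\frac1{c(A_i)}\le\frac2{|iq|_p}\le\frac{28q}\tau\cdot\frac{|i|_p}{|iq|_p}.$$
Two cheap indices $i<j$ cannot be congruent modulo $p$, since $A_j\setminus A_i$ would then cost less than $\tau$. The other indices contribute at most $2/\tau$ each to $\sum_i 1/c(A_i)$. Therefore
$$\sum_i\frac1{c(A_i)}\le\frac{2n+28q\Lambda}\tau .$$
Cauchy–Schwarz gives $1\le\mathcal E(\psi)\sum_i1/c(A_i)$, which proves (5).

*Assembly.* The sets $B_a$ are disjoint. Let $t_a$ be a positive multiple of $p$ nearest to $|B_a|$. While $\sum_at_a>k$, lower some $t_a\ge2p$ by $p$; one exists because $r\le g$. The total decrease is at most $\sum_ad(|B_a|)$.

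Resize each $B_a$ to $t_a$, first removing vertices and then adding unused ones. This takes at most $2\sum_ad(|B_a|)$ changes, so the total cut becomes at most $2\sum_a\operatorname{cost}(B_a)$. Finally, replace the first set by the complement of the union of the others. This at most doubles the total cut and yields an admissible partition. Now apply (5). ∎

For $1\le J\le k$, let $G:V\to\mathbb R^J$ have as coordinates $\sqrt p$ times orthonormal eigenvectors for $\mu_1,\dots,\mu_J$. Thus
$$\sum_xG_xG_x^\top=pI,\qquad\mathcal E(G)=p\Phi_J.\tag{6}$$

**Lemma 4** (Clusters). *Let $p\ge2$, $\delta=10^{-6}$ and $\mu_J\le\theta:=\delta^2/(2\Lambda)$. There are $m\ge0$ unit vectors $e_a$ at mutual distance at least $0.4$, and vectors $z_a$, with the following properties. Write*
$$N_a(\rho)=\{x:\|G_x-e_a\|<\rho\},\qquad R'=V\setminus\bigcup_aN_a(0.05).$$

*(a) $\|G_x\|^2\le2$ for all $x$. Also $|N_a(0.01)|\ge p/2$ and $|N_a(0.2)|\le3p/2$.*

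*(b) $\sum_a\sum_{x\in N_a(0.1)}\|G_x-z_a\|^2\le Cp\Lambda\Phi_J$.*

*(c) $\delta|R'|\le p(g-J+C\Lambda\Phi_J)$ and $p(J-m)\le|R'|+Cp\Lambda\Phi_J$.*

*Proof.* **(a)** Let $M=\max_x\|G_x\|$. For a unit vector $e$, the function $f=\langle G,e\rangle$ satisfies $\|f\|^2=p$ and
$$(\mathcal Lf)_x=\langle G_x,\operatorname{diag}(\mu_1,\dots,\mu_J)e\rangle\le\theta M .$$
Let $z$ be its $(\lfloor(1-\delta)p\rfloor+1)$-th largest value. Apply Lemma 1(a) with $A=\{f>z\}$ and $\beta=\delta$. It shows that
$$f\ge\max f-\delta M\quad\text{on more than }(1-\delta)p\text{ vertices}.\tag{7}$$
Taking $e$ along a longest $G_x$ gives $M^2\le(1-\delta)^{-3}\le1+4\delta$.

Call $v$ *heavy* if $\|G_v\|^2\ge1-\delta$. Its *direction* is $e=G_v/\|G_v\|$, and its *core* is $\{x:\langle G_x,e\rangle\ge1-3\delta\}$. The core contains $v$, and by (7) it has more than $(1-\delta)p$ elements. Each of them satisfies $\|G_x-e\|^2\le10\delta<0.01^2$.

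Since $\|f\|^2=p$, the core has at most $(1+7\delta)p$ elements, and $f^2$ sums to at most $7\delta p$ outside it. If $\|G_x-e\|\le1/2$, then $f_x\ge1/2$. Hence the ball of radius $1/2$ about $e$ contains at most $(1+35\delta)p\le3p/2$ vertices.

If two directions are at distance less than $0.4$, both cores lie in one such ball and must intersect. The directions are then within $0.02$ of each other. Choose a maximal $0.4$-separated family of directions $e_1,\dots,e_m$. This proves (a). It also shows that every heavy vertex lies in some $N_a(0.03)$, so $R'$ contains no heavy vertex.

**(b)** Let $\mathcal E_a$ be the part of $\mathcal E(G)$ coming from pairs that meet $N_a(0.2)$. These sets are disjoint, so $\sum_a\mathcal E_a\le2p\Phi_J$.

Let $z_a$ be a coordinatewise median of $G$ on $N_a(0.2)$. In each coordinate, at least half of these points are at least as far from $e_a$ as $z_a$ is. Hence $\|z_a-e_a\|^2\le2(0.2)^2$. It follows that the map
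$$y\mapsto\min\{1,(2-10\|y-e_a\|)_+\}\,(y-z_a)$$
is $6$-Lipschitz. Its composition with $G$ vanishes outside $N_a(0.2)$, so it has energy at most $36\mathcal E_a$.

By the choice of $z_a$, the positive and negative parts of each coordinate of this composition have supports of size at most $3p/4$. Apply Lemma 1(b) to each with $\beta=1/4$, and use $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. This gives
$$\sum_{x\in N_a(0.1)}\|G_x-z_a\|^2\le288\Lambda\mathcal E_a .$$
Sum over $a$.

**(c)** The function $(0.05-\|G-e_a\|)_+$ is supported on $N_a(0.05)$. Its energy is at most $\mathcal E_a$ and its squared norm is at least $0.04^2p/2$. We obtain
$$p-|N_a(0.05)|\le C\Lambda\mathcal E_a .$$
Indeed, this is trivial if the left side is nonpositive, and otherwise it is Lemma 1(b) with $\beta=1-|N_a(0.05)|/p$. Summing over $a$,
$$mp\le gp-|R'|+Cp\Lambda\Phi_J.\tag{8}$$

Next, split $G_x$ into its components parallel and orthogonal to $z_a$. By (6),
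$$\sum_{x\in N_a(0.05)}\|G_x\|^2\le p+\sum_{x\in N_a(0.05)}\|G_x-z_a\|^2 .$$
Using (b) and the absence of heavy vertices from $R'$,
$$Jp=\sum_x\|G_x\|^2\le mp+Cp\Lambda\Phi_J+(1-\delta)|R'|.\tag{9}$$
Inequality (9) gives the second claim. Adding (8) to it gives the first. ∎

**Lemma 5** (Sampling). *Let $\sum_{x\in R}Y_xY_x^\top=I_r$ with $r\ge1$. Draw an $r$-subset $Z\subseteq R$ with probability $\det(Y_Z)^2$, where $Y_Z$ has columns $Y_v$, $v\in Z$. For $v\in R$ and $\xi\in\mathbb R^r$, we have $\Pr(v\in Z)=\|Y_v\|^2$ and*
$$\mathbb E\|Y_Z^{-1}\xi\|^2\le(|R|-r+1)\|\xi\|^2,\qquad\mathbb E\big[\mathbf 1_{v\in Z}\|Y_Z^{-1}\xi\|^2\big]\le(1+|R|\,\|Y_v\|^2)\|\xi\|^2 .$$

*Proof.* Fix $\xi_1,\dots,\xi_j$ with $j\le r$. Projecting orthogonally to their span and applying Cauchy–Binet gives
$$\sum_{|Z'|=r-j}\det(\xi_1,\dots,\xi_j,Y_{Z'})^2=\det\big(\langle\xi_s,\xi_t\rangle\big)_{s,t}\le\prod_s\|\xi_s\|^2 .$$
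The cases $j=0$ and $j=1$ give the normalization and $\Pr(v\in Z)$. By Cramer's rule, for invertible $Y_Z$,
$$\det(Y_Z)^2\|Y_Z^{-1}\xi\|^2=\sum_{w\in Z}\det(\xi,Y_{Z\setminus w})^2 .$$
Each $(r-1)$-set arises from $|R|-r+1$ pairs $(Z,w)$, which proves the first inequality. Now restrict to $Z\ni v$. The terms with $w=v$ total at most $\|\xi\|^2$. The terms with $w\ne v$ total at most $|R|\|Y_v\|^2\|\xi\|^2$, by the case $j=2$. ∎

**Proof of (4).** Put $\zeta(s)=\min\{1,(2-40s)_+\}$. It equals $1$ for $s\le0.025$ and $0$ for $s\ge0.05$. If disjointly supported functions $\psi$ are $40$-Lipschitz functions of an embedding $H$, then
$$\sum_\psi\mathcal E(\psi)\le2\cdot40^2\,\mathcal E(H),\tag{10}$$
because each pair of vertices meets at most two supports.

Suppose first that $p=1$. Take $J=K$, and apply Lemma 5 with $Y=G$ and $R=V$. Put $H_x=Y_Z^{-1}Y_x$, so that $\mathbb E\,\mathcal E(H)\le h\Phi_K$. The points $H_v$, $v\in Z$, are the standard basis vectors. The $K$ functions $\zeta(\|H-H_v\|)$ therefore have disjoint nonempty supports, each of size at most $k-K+1<h$. Lemma 3 and (10) give (4).

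Now let $p\ge2$ and $b=\Lambda\Phi_K$. Let $J\ge1$ be the number of eigenvalues among $\mu_1,\dots,\mu_K$ that are at most $\theta$. Then $K-J\le\Phi_K/\theta\lesssim b$. By Lemma 4(c),
$$|R'|\lesssim p(h+b),\qquad K-m\lesssim h+b.\tag{11}$$
The functions $\psi_a=\zeta(\|G-e_a\|)$ have disjoint supports of size at most $3p/2$, and each equals $1$ on at least $p/2$ vertices. Fix an absolute constant $0<b_0\le\delta^2/2$ such that the sum in Lemma 4(b) is at most $p/2$ whenever $b<b_0$.

*Case 1: $b\ge b_0$ or $m\ge K$.* Here $(K-m)_+\lesssim hb$ by (11). Apply Lemma 3 to $\min(m,K)$ of the functions $\psi_a$. By (6) and (10),
$$D_K\lesssim(p+q\Lambda)\,p\Phi_K+pq\,h\Lambda\Phi_K,$$
which implies (4).

*Case 2: $b<b_0$ and $m<K$.* Now $J=K$ and $|R'|\lesssim hp$. Put $r=K-m$ and $R=V\setminus\bigcup_aN_a(0.1)\subseteq R'$. Choose an $r\times K$ matrix $Q$ with orthonormal rows such that $Qz_a=0$ for all $a$. Then $\sum_{x\notin R}\|QG_x\|^2\le p/2$. By (6),
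$$\Gamma:=\sum_{x\in R}(QG_x)(QG_x)^\top\succeq\frac p2I .$$
Define $Y_x=\Gamma^{-1/2}QG_x$ for all $x\in V$. Then
$$\sum_{x\in R}Y_xY_x^\top=I,\qquad\|Y_x\|^2\le\frac4p,\qquad\mathcal E(Y)\le2\Phi_K .$$
Draw $Z$ as in Lemma 5 and put $H_x=(G_x,\,Y_Z^{-1}Y_x)$. We have
$$\mathbb E\,\mathcal E(H)\le p\Phi_K+2|R|\Phi_K\lesssim hp\,\Phi_K.\tag{12}$$

For $v\in Z$, let $\psi_v=\zeta(\|H-H_v\|)$. The second components of the $H_v$ are distinct standard basis vectors, so these functions have disjoint supports. The supports lie in $R'$, because $\|G_v-e_a\|\ge0.1$ for all $a$. Together with the $\psi_a$, this gives $K$ functions with disjoint supports of size $O(hp)$.

Call $v\in Z$ *bad* if $\psi_v=1$ on fewer than $p/8$ vertices. By Lemma 2(b), a bad $v$ satisfies $\sum_xP_{vx}\|H_x-H_v\|^2\ge\frac12\cdot40^{-2}$. Lemmas 5 and 2(a) therefore give
$$\mathbb E\,\#\{\text{bad }v\}\lesssim\sum_{v\in R}\sum_{x\in V}P_{vx}\Big[\frac4p\|G_x-G_v\|^2+\Big(1+\frac{4|R|}p\Big)\|Y_x-Y_v\|^2\Big]\lesssim h\Lambda\Phi_K .$$
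Discard the functions with bad $v$, apply Lemma 3 to the rest, and take expectations. By (10) and (12),
$$D_K\lesssim(hp+q\Lambda)\,hp\,\Phi_K+pq\,h\Lambda\Phi_K .$$
This proves (4). ∎

### B.2 Proof of Theorem 2

Since $g<k$, we have $p\ge2$. Let $J$ count the eigenvalues among $\mu_1,\dots,\mu_K$ that are at most $\theta$, so that $K-J\lesssim\Lambda\Phi_K$. Lemma 4 does not require $J\le g$. Its part (c), together with $|R'|\ge0$, gives $J-g\le C\Lambda\Phi_K$. Thus $K-g\lesssim\Lambda\Phi_K$, and Propositions 1(b) and 2 give the stated bound. The matching example is in Section 3.1. ∎

### B.3 Proof of Theorem 3

Parts (a) and (b) use the exact penalty argument of Clarke [1983]. Throughout, $S'$ is a point of $\mathcal B_K$ nearest to $S$, and $d=\|S-S'\|_1\le\kappa\,\Omega_K(S)$.

**(a)** Replacing $S$ by $S'$ raises $F$ by at most $d$ and lowers the penalty by at least $\alpha d/\kappa$. So $d=0$ at a minimizer. If $\alpha<\kappa$, take $F=-\operatorname{dist}(\cdot,\mathcal B_K)$. Then $F+\alpha\Omega_K$ vanishes on $\mathcal B_K$ and is negative somewhere.

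**(b)** The value $\widetilde{\mathcal J}(0)$ is attained by taking $L=0$, $S\in\mathcal B_K$ and $\tilde S=TS$. A minimizer therefore satisfies $\|\tilde S-TS\|_F^2\le2\widetilde{\mathcal J}(0)/\alpha_2$. Entries of matrices in $\Pi$ lie in $[0,1/T]$, so $\|S-S'\|_F^2\le d/T$. Replacing $S$ by $S'$ raises the $\alpha_2$ term by at most
$$Td\big((2\alpha_2\widetilde{\mathcal J}(0))^{1/2}+\alpha_2/2\big)$$
and lowers the penalty by at least $\alpha_3d/\kappa$. Hence $d=0$.

**(c)** We have $\|S'-S^\star\|_1\le2\|S-S^\star\|_1<\gamma$, so every block of $S^\star$ remains connected in $S'$. Since $S'$ has at least $K$ components, they are exactly these blocks. The matrices $S$ and $S'$ have equal total mass, so the mass of $S$ outside the blocks is at most $d/2$. ∎

## C A Remark on the Earlier Recovery Bound

Theorem 5 of Yang et al. [2019] states that, when $\Omega_K(S)\le\xi_3$, the off-block mass is at most
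$$\frac12\Big(\xi_3+\frac{\epsilon\sqrt{2/k+6/T}}{\lambda_{K+1}}\Big),\qquad\epsilon=\|\Delta(S)-\Delta(S^\star)\|_F .$$
We read its eigenvalues in increasing order, as its hypothesis $\lambda_{K+1}>\lambda_K$ requires. The coefficient $1/2$ of $\xi_3$ looks stronger than ours, but it comes from using unnormalized indicator vectors as orthonormal eigenvectors, and the inequality fails as printed.

To see this, let $k=T=36$ and $K=2$. Let $S^\star$ be uniform on two equal diagonal blocks, and let $\bar S$ be uniform on the two off-diagonal blocks. For $S=\frac34S^\star+\frac14\bar S$ we have $\lambda_2=1/(2k)$, $\lambda_3=1/k$ and $\epsilon=1/(\sqrt2k)$. With $\xi_3=\lambda_2$, the bound equals $1/(4k)+1/\sqrt k<1/4$, while the off-block mass is $1/4$. None of our proofs uses that theorem.
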